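# ON THE ATTAINABLE LIMITS OF RISK RATIOS OF MINIMAX ESTIMATORS UNDER THE BALANCED LOSS FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a $p$-variate normal mean under the balanced loss function, when the common variance is estimated by an independent chi-square statistic with $n$ degrees of freedom. For fixed $n$ and $p\to\infty$, we give a necessary and sufficient condition for an upper semicontinuous $[0,1]$-valued function of the limiting size and distribution of the signal to bound asymptotically the risk ratio of some sequence of estimators to the maximum likelihood estimator. Every such bound is met by admissible minimax estimators. If it does not exceed the limit of the positive-part James-Stein estimator, these estimators can be chosen at least as good as the positive-part estimator in every dimension $p\ge3$. We also construct an explicit minimax estimator whose limit, for fixed or growing $n$, is strictly below the James-Stein limit unless the limiting signal distribution is centered normal with variance equal to the limiting signal size. A published value of the limit of the positive-part estimator is corrected.

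*Key words and phrases.* Admissibility, balanced loss function, Fisher information, James-Stein estimator, minimaxity, risk ratio.

2020 *Mathematics Subject Classification.* Primary: 62C20. Secondary: 62C12, 62C15, 62F12.

## 1. Introduction

Stein [26] and James and Stein [14] discovered that shrinkage uniformly improves the maximum likelihood estimator (MLE) $X$ of the mean of $N_p(\theta,\sigma^2I_p)$ when $p\ge3$. Baranchik [1] improved the James-Stein estimator by taking the positive part of its factor, and Shao and Strawderman [23] improved the positive-part estimator in turn. Kubokawa [17] found a generalized Bayes estimator that dominates the James-Stein estimator. Maruyama and Strawderman [20] proved that it is admissible when the variance is unknown.

Casella and Hwang [6] showed, for known variance, that the risk ratio of the James-Stein estimator to the MLE tends to $c/(1+c)$ when $\|\theta\|^2/(p\sigma^2)\to c$. By Pinsker's theorem [22], no smaller function of $c$ is possible in that model. Hamdaoui and Benmansour [11] obtained the same limit for a class of shrinkage estimators when $\sigma^2$ is estimated by $S^2\sim\sigma^2\chi_n^2$ and $n,p\to\infty$.

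Under the balanced loss of Zellner [29] with weight $\omega$, Hamdaoui, Benkhaled and Terbeche [12] proved that the James-Stein estimator is minimax and that its risk ratio tends to
$$1-(1-\omega)\frac n{n+2}\,\frac1{1+c}\quad(n\text{ fixed}),\qquad 1-\frac{1-\omega}{1+c}\quad(n\to\infty).\tag{1.1}$$
They stated the same limits for the positive-part estimator. Terbeche et al. [27] and Benkhaled et al. [2] studied further families of shrinkage estimators under this loss. These works treat particular estimators, and do not determine which limits are possible.

For known variance, empirical Bayes estimators adapt to the empirical distribution of the coordinates of $\theta$; see Brown and Greenshtein [4], Jiang and Zhang [15] and Ghosh et al. [10]. When $n$ is fixed, however, $S^2/n$ is not consistent, and the distribution of the coordinates of $X$ gives only an upper bound for $\sigma^2$. That bound is the largest Gaussian component, whose estimation was studied recently by Kim and Sen [16].

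In this work we determine the attainable limits for fixed $n$ among all estimators. Theorem 4.1 reduces the question to the estimation of a bounded scale parameter from one chi-square observation. It also shows that exact minimaxity and admissibility cost nothing in the limit, and that asymptotic domination of the positive-part estimator can be made exact. In particular, there are admissible estimators, at least as good as the positive-part estimator for every $p\ge3$, whose upper limit is everywhere strictly below its limit and cannot be improved further (Corollary 4.2).

These are existence results. In Theorem 4.2 we give an explicit minimax estimator for which $1/(1+c)$ is replaced, in both limits (1.1), by a Fisher information $J(G)\ge1/(1+c)$. We also show that the first limit in (1.1) does not hold for the positive-part estimator (Proposition 4.1).

Section 2 fixes the notation. Section 3 contains the results on minimaxity and domination, and Section 4 those on limits. Section 5 gives some numerical values. Four technical lemmas are proved in the Appendix.

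## 2. Preliminaries

Let $X=\theta+\sigma Z\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_n$ be independent, with $p\ge3$ and $n\ge1$. For fixed $0\le\omega<1$, the loss and the risk ratio to the MLE are
$$L_\omega(\delta,\theta)=\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2,\qquad r_p(\delta)=\frac{E\,L_\omega(\delta,\theta)}{(1-\omega)p\sigma^2}.$$
Minimaxity refers to $L_\omega/\sigma^2$. Since $X$ is minimax, $\delta$ is minimax exactly when $r_p(\delta)\le1$ for all $(\theta,\sigma)$.

Every estimator can be written as $\delta=X+(1-\omega)g$. Expanding the squares gives the known reduction to quadratic loss (see [7] and [18, Lemma 2.2]):
$$r_p(\delta)=1-(1-\omega)\Gamma_p,\qquad \Gamma_p=1-\frac{E\|X+g-\theta\|^2}{p\sigma^2}.\tag{2.1}$$
We call $\Gamma_p$ the *gain* of $\delta$. Put
$$\kappa=\frac{p-2}p,\quad W=\frac{\|X\|^2}p,\quad U=\frac X{\sqrt W},\quad B=\frac{S^2}{(n+2)\sigma^2},\quad Y=\frac{p-2}{n+2}\,\frac{S^2}{\|X\|^2}.$$
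We write $\Gamma_p(d)$ for the gain of $X-(1-\omega)d(Y)X$.

For $T\in\{0\}\cup[1,\infty]$, let $\delta^T$ be this estimator with $d_T(y)=\min(y,T)$. Then $\delta^0=X$. The James-Stein and positive-part estimators of [12] are $\delta_{JS}=\delta^\infty$ and $\delta^+_{JS}=\delta^{1/(1-\omega)}$. The best member of the family is $\delta^1$:
$$\Gamma_p(d_1)\ge\Gamma_p(d_T)\ge0.\tag{2.2}$$
Indeed, for $T\ge1$ the factor $1-d_T(Y)$ depends on $T$ only where it is nonpositive, and there it is nonincreasing in $T$. Since $E(\langle\theta,X\rangle\mid\|X\|,S^2)\ge0$, the gain is nonincreasing in $T\ge1$. This is Baranchik's argument. Finally, $\Gamma_p(d_\infty)=\kappa EY>0$.

**Definition 2.1.** A *type* is a pair $(G,c)$, where $G$ is a probability distribution on $\mathbb R$ and $\int x^2dG\le c<\infty$. The set $\mathcal T$ of types carries the product of the weak topology and the usual one. The type of $(\theta,\sigma)$ consists of the empirical distribution of $\theta_1/\sigma,\dots,\theta_p/\sigma$ and the number $\|\theta\|^2/(p\sigma^2)$.

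The sets $\{c\le c_0\}$ are compact in $\mathcal T$. Hence, under the hypothesis $\|\theta\|^2/(p\sigma^2)\to c$ of [12], every subsequence has a further subsequence along which the types converge.

**Definition 2.2.** The *upper limit* of a sequence of estimators $(\delta_p)$ is the function
$$\bar r(\tau)=\sup\,\limsup r_p(\delta_p),\qquad\tau\in\mathcal T.$$
The supremum is over all sequences of dimensions tending to infinity and all parameters whose types tend to $\tau$.

A diagonal argument shows that $\bar r$ is upper semicontinuous.

We shall use a second description of types. Let $\mathcal F$ be the set of distributions with second moment at most 1. It is compact in the Prokhorov metric. With $\Theta\sim G$ and $\zeta\sim N(0,1)$ independent, associate with $(G,c)$ the pair
$$\rho=\frac1{1+c},\qquad F=\text{law of }\sqrt\rho\,(\Theta+\zeta).$$
This map is continuous, and it is injective by characteristic functions. By the compactness noted above, it is a homeomorphism of $\mathcal T$ onto a closed subset of $\mathcal F\times(0,1]$. We identify $(G,c)$ with $(F,\rho)$. In statements about a finite dimension, $\rho$ refers to the type of $(\theta,\sigma)$.

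For $0<t\le1$, the type
$$\Big(\text{law of }\frac{\Theta+\sqrt{1-t}\,\zeta}{\sqrt t},\ \frac{1+c-t}t\Big)\tag{2.3}$$
is $(F,t\rho)$. It follows that
$$\mathcal T=\{(F,\rho):F\in\mathcal F,\ 0<\rho\le\rho_F\},$$
where $F\mapsto\rho_F\in[0,1]$ is upper semicontinuous.

Let $J(G)$ be the Fisher information for location of $\Theta+\zeta$, and $I(F)$ that of $F$. Brown's identity [3] says that $1-J(G)=E\operatorname{Var}(\Theta\mid\Theta+\zeta)$. By scaling and the Cramér-Rao inequality,
$$\frac1{1+c}\le J(G)=\rho I(F)\le1.\tag{2.4}$$
Equality holds on the left exactly when $F=N(0,1)$, that is, when $G=N(0,c)$.

For a measurable function $d$ on $(0,\infty)$, define
$$\gamma_d(\rho)=1-E\Big(\frac{d(\rho B)}\rho-1\Big)^2.$$
This measures how well $d(\rho B)$ estimates the scale $\rho$. Write $\gamma_T=\gamma_{d_T}$. Then $\gamma_0=0$, $\gamma_\infty=n/(n+2)$, and for $1\le T<\infty$ and $0<\rho\le1$,
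$$\gamma_1(\rho)\ge\gamma_T(\rho)=\frac n{n+2}+E\Big[\big((B-1)^2-(T/\rho-1)^2\big)\mathbb I_{B>T/\rho}\Big]>\frac n{n+2}.\tag{2.5}$$

Finally, put $\ell(y)=1+\log^+(1/y)$ and $w(y)=\ell(y)^{-2}$. For $0<\rho\le1$,
$$|\ell(\rho B)-\ell(\rho)|\le|\log B|,\qquad \ell(\rho)\le(1+|\log B|)\,\ell(\rho B),\qquad\rho\le2w(\rho).\tag{2.6}$$
We use Stein's identity and the chi-square identity $E[Vk(V)]=E[nk(V)+2Vk'(V)]$ for $V\sim\chi_n^2$; see [8, 9]. Constants $C$ may depend on $n$ and on functions already fixed, but not on $p$, $\theta$, $\sigma$ or $\rho$. For scale equivariant estimators we take $\sigma=1$.

## 3. Minimaxity

### 3.1. An explicit minimax estimator

We add to the James-Stein estimator a correction orthogonal to $X$. It is obtained by Hyvärinen's score matching [13], in a regularized kernel form like that of Sriperumbudur et al. [25]. The connection between score matching and Stein's identity is discussed in [10].

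Let $\mathcal E=L^2(N(0,1/2);\mathbb R^2)$, and let $\varphi(x)\in\mathcal E$ be the function $t\mapsto(\cos tx,\sin tx)$. The map $\varphi$ is smooth, and $\|\varphi\|,\|\varphi'\|,\|\varphi''\|\le1$. Choose positive numbers $\mu=\mu_p$ such that
$$14\mu+24\mu^2<\frac{(p-2)^2}p,\qquad\mu_p\to\infty,\qquad\frac{\mu_p^4}p\to0.\tag{3.1}$$
One such choice is $\mu_p=(p-2)^{1/5}/50$. For $u\in\mathbb R^p$, define
$$m=\frac1p\sum_iu_i\varphi(u_i),\qquad b=\frac1p\sum_i\varphi'(u_i)-m,\qquad\Sigma=\frac1p\sum_i\varphi(u_i)\otimes\varphi(u_i)-m\otimes m,$$
and $V_i=\varphi(u_i)-u_im$. On the sphere $\|u\|^2=p$ we have
$$\|m\|\le1,\qquad\sum_iu_iV_i=0,\qquad\Sigma=\frac1p\sum_iV_i\otimes V_i\ge0,\qquad\sum_i\|V_i\|^2\le p.\tag{3.2}$$
Thus $\beta=(\Sigma+\mu^{-1})^{-1}b$ is smooth near the sphere, and $\|\beta\|\le2\mu$ on it. Put $v_i(u)=\langle\beta,V_i\rangle$ and
$$\delta_E=X-(1-\omega)\frac{S^2}{(n+2)\sqrt W}\big(\kappa U+v(U)\big).\tag{3.3}$$
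Omitting $v$ gives $\delta_{JS}$.

**Proposition 3.1.** *For all $p\ge3$ and $n\ge1$, the estimator $\delta_E$ dominates $X$ and is minimax. For $\sigma=1$ its gain is*
$$\Gamma_p=\frac n{n+2}\,E\,\frac{\kappa^2+K(U)+2R(U)/p}W,\tag{3.4}$$
*where $K=2\langle\beta,b\rangle-\langle\beta,\Sigma\beta\rangle\ge0$, and $R$ does not depend on $n$ and satisfies $|R|\le7\mu+12\mu^2$.*

*Proof.* Let $g_0(X)=-W^{-1/2}(\kappa U+v(U))$. This field is smooth away from 0 and homogeneous of degree $-1$, so Stein's identity applies for $p\ge3$. Since $EB=EB^2=n/(n+2)$,
$$\Gamma_p=-\frac n{(n+2)p}\,E\big[\|g_0\|^2+2\operatorname{div}g_0\big].$$
Let $P=I_p-uu^\top/p$, and let $Dv$ be the Jacobian of $v$. By (3.2), $v(u)$ is orthogonal to $u$ on the sphere. Hence
$$W\|g_0\|^2=p\kappa^2+p\langle\beta,\Sigma\beta\rangle,\qquad-W\operatorname{div}g_0=p\kappa^2+\operatorname{tr}(Dv\,P).$$
The entries of $Dv$ are
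$$\partial_jv_i=\mathbb I_{i=j}\langle\beta,\varphi'(u_i)-m\rangle-u_i\langle\beta,\partial_jm\rangle+\langle\partial_j\beta,V_i\rangle.$$
Using $Pu=0$ and $\sum u_iV_i=0$, we get $\operatorname{tr}(Dv\,P)=p\langle\beta,b\rangle+R$, where
$$R=-\frac1p\sum_iu_i^2\langle\beta,\varphi'(u_i)-m\rangle+\sum_i\langle\partial_i\beta,V_i\rangle.$$
The first term is at most $4\mu$ in absolute value. For the second, we have
$$\|\partial_ib\|\le\frac{2+|u_i|}p,\qquad\|\partial_i\Sigma\|\le\frac{2(2+|u_i|)}p,\qquad\partial_i\beta=(\Sigma+\mu^{-1})^{-1}\big(\partial_ib-(\partial_i\Sigma)\beta\big).$$
So $\|\partial_i\beta\|\le\mu(1+4\mu)(2+|u_i|)/p$. By (3.2) and the Cauchy-Schwarz inequality, the second term is at most $3\mu(1+4\mu)$ in absolute value. This proves (3.4).

Finally, $K=\langle\beta,\Sigma\beta\rangle+2\|\beta\|^2/\mu\ge0$. The integrand in (3.4) is therefore positive by (3.1). □

### 3.2. Improving on the positive-part estimator

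We need an improvement on $d_1$ whose margin decreases slowly as $\rho\to0$. The use of a small sign-changing perturbation is due to Shao and Strawderman [23, 24]. Logarithmic corrections to the James-Stein factor appear in [19, 21].

**Proposition 3.2.** *For each $n$ there are a bounded Lipschitz function $d_*$ with $d_*(0+)=0$ and constants $\eta,\rho_1>0$ such that, with $\gamma_*=\gamma_{d_*}$,*
$$\gamma_*(\rho)\ge\gamma_1(\rho)+\eta w(\rho)\qquad(0<\rho\le1),\tag{3.5}$$
$$\Gamma_p(d_*)\ge\Gamma_p(d_1)+\eta\rho w(\rho)\qquad(p\ge3,\ \rho\le\rho_1).\tag{3.6}$$

*Proof.* Let $q\in C^1(0,\infty)$ equal $-y/\ell(y)$ on $(0,1/4]$ and vanish on $[2,\infty)$. Put $D_q(\rho)=E[q(\rho B)(\rho-d_1(\rho B))]$. Then
$$\rho^2\big(\gamma_{d_1+\varepsilon q}(\rho)-\gamma_1(\rho)\big)=2\varepsilon D_q(\rho)-\varepsilon^2Eq(\rho B)^2.\tag{3.7}$$
Lemma 6.1 a) and the chi-square identity give
$$D_q(\rho)=\rho^2E\frac{B(B-1)}{\ell(\rho B)}+O(\rho^3)=\frac{2\rho^2}{n+2}E\big[Bw(\rho B)\mathbb I_{\rho B<1}\big]+O(\rho^3).$$
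By Fatou's lemma, $\liminf_{\rho\to0}D_q(\rho)/(\rho^2w(\rho))>0$ for every such $q$.

We now adjust $q$ twice. First, add a large multiple of a nonnegative smooth bump supported in $(1/2,1)$, so that $D_q(1)>0$. The continuous function $D_q$ is then positive near 0 and near 1. Next, subtract a multiple of a nonnegative smooth bump $q_0$ supported in $(1,2)$. This adds to $D_q$ a multiple of $(1-\rho)Eq_0(\rho B)$, which is positive for $\rho<1$. A large multiple makes $D_q$ positive on all of $(0,1]$.

For this $q$, the ratio $D_q(\rho)/(\rho^2w(\rho))$ is bounded below by a positive constant. Since $q(y)^2\le Cy^2w(y)$, (2.6) gives $Eq(\rho B)^2\le C\rho^2w(\rho)$. By (3.7), $d_*=d_1+\varepsilon q$ satisfies (3.5) when $\varepsilon$ is small. We also require $\varepsilon\le1/(n+2)$.

For $d=d_1$ or $d=d_*$, the Stein and chi-square identities give $\Gamma_p(d)=E\Psi_d(Y)$, where
$$\Psi_d(y)=2d-\frac4p\,yd'-\frac\kappa{n+2}\Big((n-2)\frac{d^2}y+4dd'\Big).$$
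For $y\le1/4$ we have $d_*(y)=y(1-\varepsilon/\ell(y))$, and so
$$\Psi_{d_*}(y)-\Psi_{d_1}(y)=\varepsilon yw(y)\Big[\frac4p+\kappa\Big(\frac{4(1-\varepsilon/\ell(y))}{n+2}-\varepsilon\Big)\Big]\ge\frac{\varepsilon\,yw(y)}{3(n+2)}.$$
For $y>1/4$ the difference is bounded uniformly in $p$. As $yw(y)$ is increasing,
$$\Gamma_p(d_*)-\Gamma_p(d_1)\ge\frac{\varepsilon\rho w(\rho)}{3(n+2)}\,\mathbb P(\rho\le Y\le1/4)-C\,\mathbb P(Y>1/4).$$
Lemma 6.1 b) now gives (3.6) for small $\rho_1$, after decreasing $\eta$. □

### 3.3. From asymptotic to exact domination

Let $\iota(x)=x$, and let $\mathcal D$ be the space of functions $h=\lambda\iota+\psi$ with $\lambda\in\mathbb R$ and $\psi\in C_c^\infty(\mathbb R)$. For $F\in\mathcal F$, put
$$A_F(h)=\int h'\,dF,\qquad Q_F(h)=\int h^2dF+\lambda^2\Big(1-\int x^2dF\Big)=\lambda^2+\int(2\lambda x\psi+\psi^2)\,dF.$$
Both are continuous in $F$. The form $A_F$ is linear, $Q_F$ is a nonnegative quadratic form, and $A_F(\iota)=Q_F(\iota)=1$.

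A *rule* is a finite sum
$$h(F,y)=\sum_ja_j(F)e_j(y)h_j,$$
where $a_j$ is continuous on $\mathcal F$, $e_j$ is bounded and continuous on $(0,\infty)$, and $h_j\in\mathcal D$. Let $\hat F$ be the empirical distribution of $U_1,\dots,U_p$. The rule defines the estimator $\delta[h]$ with coordinates
$$X_i-(1-\omega)\sqrt W\,h(\hat F,Y)(U_i).$$
Denote its gain by $\Gamma_p(h)$. By Lemma 6.2, the limiting gain is
$$\Gamma(h;F,\rho)=E\Big[2A_F\big(h(F,\rho B)\big)-\frac1\rho Q_F\big(h(F,\rho B)\big)\Big].\tag{3.8}$$
This expression is continuous on all of $\mathcal F\times(0,1]$ and concave in $h$. For $h=d(y)\iota$ it equals $\rho\gamma_d(\rho)$.

Call a rule *anchored* if there is $y_0>0$ such that $h(F,y)=d_*(y)\iota$ for all $F$ and all $y<y_0$.

**Proposition 3.3.** *Fix $n$ and $T\in\{0\}\cup[1,\infty]$. Let $h$ be an anchored rule with $\Gamma(h;F,\rho)>\rho\gamma_T(\rho)$ on $\mathcal T$. For all sufficiently large $p$, the risk of $\delta[h]$ is strictly smaller than that of $\delta^T$ at every $(\theta,\sigma)$.*

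*Proof.* The estimators $\delta[h]$ and $\delta[d_*\iota]$ coincide when $Y<y_0$. For both, the integrand in (6.1) is bounded by $C(W+\|Z\|^2/p)$, whose $L^2$ norm is at most $C/\rho$. By Lemma 6.1 b),
$$|\Gamma_p(h)-\Gamma_p(d_*)|\le\frac C\rho\,\mathbb P(Y\ge y_0)^{1/2}\le C\rho^2.$$
Together with (3.6) and (2.2), this gives $\rho_2>0$, independent of $p$, such that $\Gamma_p(h)>\Gamma_p(d_T)$ whenever $\rho\le\rho_2$.

On the compact set of types with $\rho\ge\rho_2$, the function $\Gamma(h;F,\rho)-\rho\gamma_T(\rho)$ has a positive minimum. The uniform convergence in Lemma 6.2 completes the proof. □

## 4. Limits of Risk Ratios

### 4.1. Limit of the risk ratio of the positive-part estimator

**Proposition 4.1.** *Fix $n$ and $T\in\{0\}\cup[1,\infty]$. If $\|\theta\|^2/(p\sigma^2)\to c\in[0,\infty)$, then*
$$r_p(\delta^T)\to\Lambda_T(c):=1-\frac{1-\omega}{1+c}\,\gamma_T\Big(\frac1{1+c}\Big).$$
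*In particular, the limit of $\delta^+_{JS}$ is strictly smaller than that of $\delta_{JS}$ for every $c$.*

*Proof.* Apply Lemma 6.2, (2.1) and (2.5). □

*Remark 4.1.* This corrects [12, Theorem 4.2 i)], which asserts that the two limits are equal. For $n=2$, $\omega=0$ and $c=1$, they are $\frac34(1-e^{-4})$ and $\frac34$. The passage to the limit in formula (4.10) of [12] treats the integrating measure as fixed, although it depends on $p$.

### 4.2. A lower bound for all estimators

The idea is that the types $(F,\rho)$ with the same $F$ can be generated by priors under which $X$ has the same distribution.

**Proposition 4.2.** *Let $\bar r$ be the upper limit of an arbitrary sequence of estimators.*

i) *If $n$ is fixed, then for each $F$ with $\rho_F>0$ there is a measurable $d:(0,\infty)\to[0,1]$ such that*
$$\bar r(F,\rho)\ge1-(1-\omega)\,\rho I(F)\,\gamma_d(\rho)\qquad(0<\rho\le\rho_F).$$

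ii) *However $n$ depends on $p$, we have $\bar r(G,c)\ge1-(1-\omega)J(G)$.*

*Proof.* Write $\delta_p=X+(1-\omega)g_p$ and $H=(1-\bar r)/(1-\omega)$. Fix a type $(G,c)$, identified with $(F,\rho_0)$, and put $J=J(G)$. Let $\Theta_i\sim G$ and $\zeta_i\sim N(0,1)$, $i\ge1$, be independent. Let $a\in\mathbb R^p$ have first coordinate $\big(p(c-\int x^2dG)\big)^{1/2}$ and all other coordinates zero.

For $0<t\le1$, consider the prior
$$\sigma^2=t,\qquad\theta_i=a_i+\Theta_i+\sqrt{1-t}\,\zeta_i.$$
By the law of large numbers and (2.3), the type of $(\theta,\sigma)$ tends almost surely to $(F,t\rho_0)$. Moreover, $\|\theta\|^2/p\to1+c-t$ almost surely and in $L^1$.

Let $\tilde\theta_p(X,S^2)$ be the projection of $X+g_p$ on the ball of radius $\sqrt{p(c+2)}$ centered at 0. Almost surely, $\theta$ eventually lies in this ball, and then projection does not increase the quadratic loss. Also,
$$\|\tilde\theta_p-\theta\|^2/p\le2(c+2)+2\|\theta\|^2/p,$$
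and the right side is uniformly integrable. Fatou's lemma, applied to the risks given $\theta$, yields
$$\limsup_p\frac{E\|\tilde\theta_p-\theta\|^2}{pt}\le1-H(F,t\rho_0),\tag{4.1}$$
where $E$ now includes the prior.

Let $f$ be the density of $\Theta_1+\zeta_1$. For every $t$, the variables $X_i-a_i$ are independent with density $f$, and $S^2\sim t\chi_n^2$ is independent of $(\theta,X)$. The posterior mean is $X+t\xi(X)$, where $\xi_i(X)=(f'/f)(X_i-a_i)$. Since $E\|\xi\|^2=pJ$, its Bayes risk is $pt-pt^2J$. Taking $t=1$ in (4.1) proves ii).

For i), take $\rho_0=\rho_F$ and define
$$e_p(s)=\frac{E\langle\tilde\theta_p(X,s)-X,\ \xi(X)\rangle}{pJ}.$$
This function does not depend on $t$. The Cauchy-Schwarz inequality, applied conditionally on $S^2$, gives
$$E\|\tilde\theta_p-\theta\|^2=pt-pt^2J+E\|\tilde\theta_p-X-t\xi\|^2\ge pt-pt^2J+pJ\,E\big(e_p(S^2)-t\big)^2.$$
Let $d^{(p)}(y)$ be the projection of $\rho_0e_p((n+2)y/\rho_0)$ on $[0,1]$. Put $\rho=t\rho_0$, so that $tJ=\rho I(F)$. The last display, divided by $pt$, is at least $1-\rho I(F)\gamma_{d^{(p)}}(\rho)$. By (4.1),
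$$\liminf_p\,\rho I(F)\gamma_{d^{(p)}}(\rho)\ge H(F,\rho)\qquad(0<\rho\le\rho_F).$$

A subsequence of $(d^{(p)})$ converges weak* in $L^\infty(0,\infty)$ to a function $d$ with values in $[0,1]$. For each $\rho$, the map $d\mapsto\gamma_d(\rho)$ is weak* upper semicontinuous, because
$$Ed(\rho B)^2=\sup_{e\in L^\infty}E\big[(2de-e^2)(\rho B)\big].$$
Hence $\rho I(F)\gamma_d(\rho)\ge H(F,\rho)$ for all $\rho\le\rho_F$. □

### 4.3. The attainable limits

The function $d$ in Proposition 4.2 is only measurable, and need not resemble the James-Stein factor near 0. The next lemma joins it to $d_*$ at a cost smaller than the margin in (3.5). The slowly varying cut-off is of the kind used in admissibility proofs by Brown and Hwang [5].

**Lemma 4.1.** *Fix $n$, $T\in\{0\}\cup[1,\infty]$, and $F\in\mathcal F$ with $\rho_F>0$. Let $d:(0,\infty)\to[0,1]$ be measurable, with $I(F)\gamma_d\ge\gamma_T$ on $(0,\rho_F]$. For every $\alpha>0$ there are $\eta'>0$ and an anchored rule $h=h(y)$ such that, for $0<\rho\le\rho_F$,*
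$$\Gamma(h;F,\rho)\ge\rho\gamma_T(\rho)+\eta'\rho w(\rho),\qquad\Gamma(h;F,\rho)\ge\rho I(F)\gamma_d(\rho)-\alpha.\tag{4.2}$$

*Proof.* Let $f$ be the density of $F$, and write $I=I(F)$. Embed $\mathcal D$ in the Hilbert space $\mathcal H=L^2(F)\oplus\mathbb R$ by
$$h=\lambda\iota+\psi\ \mapsto\ \Big(h,\ \lambda\big(1-\textstyle\int x^2dF\big)^{1/2}\Big),$$
and put $s=(-f'/f,0)$. Then $Q_F(h)=\|h\|^2$ and $\|s\|^2=I$. Integration by parts gives $A_F(h)=\langle h,s\rangle$. Thus (3.8) extends to bounded measurable $\mathcal H$-valued functions of $y$ as
$$\Gamma(h;F,\rho)=\rho I-\rho\,E\|h(\rho B)/\rho-s\|^2.\tag{4.3}$$
Its value is $\rho I\gamma_d(\rho)$ for $h=ds$, and $\rho\gamma_*(\rho)$ for $h=d_*\iota$.

*Step 1: the cut-off.* For $0<\varepsilon<1$ and $M\ge1$, put
$$z(y)=\Big(1-\frac{\log\ell(y)}M\Big)^+,\qquad\chi=(1-\varepsilon)z^2,\qquad\tilde h=\chi\,d\,s+(1-\chi)d_*\iota.$$
Fix $\rho\le\rho_F$ and write
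$$a_1=\Big(\frac{d(\rho B)}\rho-1\Big)s,\qquad a_0=\frac{d_*(\rho B)}\rho\,\iota-s,\qquad N=\|a_0\|+\|a_1\|,$$
$$\chi_0=\chi(\rho),\qquad\Delta=\chi(\rho B)-\chi_0,\qquad D=|z(\rho B)-z(\rho)|.$$
Then
$$\tilde h(\rho B)/\rho-s=\chi_0a_1+(1-\chi_0)a_0+\Delta(a_1-a_0).$$
We have $1-\chi_0\ge\varepsilon$, $|\Delta|\le2D$ and $|\Delta|\le2\sqrt{\chi_0}\,D+D^2$. Therefore
$$\begin{aligned}&\|\tilde h(\rho B)/\rho-s\|^2-\chi_0\|a_1\|^2-(1-\chi_0)\|a_0\|^2\\&\qquad\le-\varepsilon\chi_0\|a_1-a_0\|^2+4\sqrt{\chi_0}\,DN\|a_1-a_0\|+6D^2N^2\le\frac{10}\varepsilon D^2N^2.\end{aligned}\tag{4.4}$$

*Step 2: its cost.* Let $\Phi(x)=(\log x)^2(1+|\log x|)^2$. By (2.6) and the bound $|d_*(y)|\le Cy$,
$$D^2\le\frac{\Phi(B)w(\rho)}{M^2},\qquad N\le C\Big(1+B+\frac{d(\rho B)}\rho\Big).$$
Since $\gamma_d\ge0$ on $(0,\rho_F]$, we have $Ed(xB)^2\le4x^2$ for $x\le\rho_F$. The density $f_B$ of $B$ is bounded below on $[1,2]$, so
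$$\int_x^{2x}d(y)^2dy\le Cx^3.$$
This bound also holds for $x>\rho_F$, because $d\le1$. A dyadic decomposition now gives
$$\frac{E[\Phi(B)d(\rho B)^2]}{\rho^2}\le C\sum_{j\in\mathbb Z}8^j\sup_{[2^j,2^{j+1}]}\Phi f_B<\infty.$$
Hence $E[D^2N^2]\le Cw(\rho)/M^2$, with $C$ independent of $\varepsilon$ and $M$. By (4.3) and (4.4),
$$\Gamma(\tilde h;F,\rho)\ge\chi_0\,\rho I\gamma_d(\rho)+(1-\chi_0)\rho\gamma_*(\rho)-\frac{C\rho w(\rho)}{\varepsilon M^2}.$$

Using the hypothesis and (3.5), we obtain
$$\Gamma(\tilde h;F,\rho)\ge\rho\gamma_T(\rho)+\Big(\varepsilon\eta-\frac C{\varepsilon M^2}\Big)\rho w(\rho).$$
Also $\rho(1-\chi_0)\le\varepsilon+2\rho\log\ell(\rho)/M\le\varepsilon+2/M$. Since $\gamma_d\le1$ and $\gamma_*\ge0$,
$$\Gamma(\tilde h;F,\rho)\ge\rho I\gamma_d(\rho)-I\Big(\varepsilon+\frac2M\Big)-\frac C{\varepsilon M^2}.$$
Choose $\varepsilon$ small and then $M$ large. Then $\tilde h$ satisfies (4.2) with $\varepsilon\eta/2$ and $\alpha/2$ in place of $\eta'$ and $\alpha$.

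*Step 3: approximation by a rule.* The function $\chi$ vanishes on some interval $(0,y_0]$. In $L^2((y_0,\infty),e^{-y}dy;\mathcal H)$, approximate $\chi ds$ by $k(y)\psi$, where $k$ is continuous with compact support in $(y_0,\infty)$ and $\psi\in C_c^\infty(\mathbb R)$. Then $h=k\psi+(1-\chi)d_*\iota$ is an anchored rule.

By (3.8), Lemma 6.1 a) and the Cauchy-Schwarz inequality,
$$\sup_{0<\rho\le1}\rho^{-2}\,|\Gamma(h;F,\rho)-\Gamma(\tilde h;F,\rho)|$$
tends to zero with the approximation error. Since $\rho^2\le2\rho w(\rho)$, a sufficiently close approximation satisfies (4.2) with $\eta'=\varepsilon\eta/4$. □

We can now prove the main result. Its assumption of upper semicontinuity excludes no upper limit, by the observation after Definition 2.2.

**Theorem 4.1.** *Fix $n\ge1$ and $0\le\omega<1$. For an upper semicontinuous function $\Lambda:\mathcal T\to[0,1]$, the following statements are equivalent.*

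a) *Some sequence of estimators has upper limit at most $\Lambda$.*

b) *For each $F\in\mathcal F$ with $\rho_F>0$ there is a measurable $d_F:(0,\infty)\to[0,1]$ such that*
$$\Lambda(F,\rho)\ge1-(1-\omega)\,\rho I(F)\,\gamma_{d_F}(\rho)\qquad(0<\rho\le\rho_F).$$

c) *Some sequence $(\delta_p)_{p\ge3}$ of admissible minimax estimators has upper limit at most $\Lambda$.*

*Suppose that these statements hold, and that $\Lambda(G,c)\le\Lambda_T(c)$ on $\mathcal T$ for some $T\in[1,\infty]$. Then the estimators in* c) *can be chosen so that*
$$r_p(\delta_p)\le r_p(\delta^T)\qquad\text{for all }p\ge3,\ \theta\in\mathbb R^p,\ \sigma>0,$$
*with strict inequality at every $(\theta,\sigma)$ for all sufficiently large $p$.*

*Proof.* Clearly c) implies a), and a) implies b) by Proposition 4.2. Assume b), and let $T\in\{0\}\cup[1,\infty]$ satisfy $\Lambda\le\Lambda_T$. The choice $T=0$ is always allowed, since $\Lambda_0=1$. We prove c) and the last assertion together.

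The function $H=(1-\Lambda)/(1-\omega)$ is lower semicontinuous, and
$$\rho\gamma_T(\rho)\le H(F,\rho)\le\rho I(F)\gamma_{d_F}(\rho).\tag{4.5}$$
Give $\mathcal F\times(0,1]$ the maximum of the two metrics. For an integer $k\ge1$, put
$$H_k(\tau)=\inf\{H(\tau'):\tau'\in\mathcal T,\ \operatorname{dist}(\tau,\tau')\le1/k\}-1/k.$$
We seek an anchored rule satisfying, at every type,
$$\Gamma(h;F,\rho)>\rho\gamma_T(\rho),\qquad\text{and}\qquad\Gamma(h;F,\rho)\ge H_k(F,\rho)\ \text{ if }\rho\ge1/k.\tag{4.6}$$

*Step 1: local rules.* Fix $F_0\in\mathcal F$ and put $\rho_0=\rho_{F_0}$. We construct an anchored rule satisfying (4.6) at all types with $F$ near $F_0$.

If $\rho_0=0$, take $h=d_*\iota$ on the open set $\{F:\rho_F<1/k\}$. The first condition follows from (3.5), and the second is vacuous.

If $\rho_0>0$, then (4.5) allows us to apply Lemma 4.1 to $F_0$ and $d_{F_0}$, with $\alpha=1/(3k)$. By continuity in $\rho$, there is $\rho'\in(\rho_0,\rho_0+1/k)$ such that, for $0<\rho\le\min(\rho',1)$,
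$$\Gamma(h;F_0,\rho)\ge\rho\gamma_T(\rho)+\frac{\eta'}2\rho w(\rho),\qquad\Gamma(h;F_0,\rho)\ge H\big(F_0,\min(\rho,\rho_0)\big)-\frac2{3k}.$$
The integrand in (3.8) does not depend on $F$ when $\rho B<y_0$. The complementary event has probability at most $C\rho^3$, by Lemma 6.1 a). Since the coefficients of $h$ are bounded,
$$\sup_{0<\rho\le1}\rho^{-2}\,|\Gamma(h;F,\rho)-\Gamma(h;F_0,\rho)|\to0\qquad(F\to F_0).$$
Moreover, $\rho_F<\rho'$ for $F$ near $F_0$, by upper semicontinuity. Using $\rho^2\le2\rho w(\rho)$, we obtain (4.6) on a sufficiently small ball about $F_0$, of radius at most $1/k$.

*Step 2: a global rule.* Finitely many of these neighbourhoods cover the compact space $\mathcal F$. Let $h^{(j)}$ be the corresponding rules, and let $(a_j)$ be a continuous partition of unity subordinate to the cover. The rule
$$h_k(F,y)=\sum_ja_j(F)h^{(j)}(y)$$
is anchored. By concavity of (3.8), it satisfies (4.6) on all of $\mathcal T$.

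*Step 3: the estimators.* By Proposition 3.3 and Lemma 6.2, there are integers $p_1<p_2<\cdots$ such that, for $p\ge p_k$:

- the risk of $\delta[h_k]$ is strictly smaller than that of $\delta^T$ everywhere;
- $|\Gamma_p(h_k)-\Gamma(h_k;F,\rho)|\le1/k$ at every parameter whose type $(F,\rho)$ has $\rho\ge1/k$.

Use $\delta[h_k]$ when $p_k\le p<p_{k+1}$, and use $\delta^1$ when $p<p_1$. By (2.2), all these estimators are minimax and at least as good as $\delta^T$.

Suppose that the types $\tau_p$ tend to $\tau$. The index $k=k(p)$ tends to infinity, so lower semicontinuity of $H$ gives
$$\liminf\Gamma_p\ge\liminf H_{k(p)}(\tau_p)\ge H(\tau).$$
Thus the upper limit is at most $\Lambda$. Finally, Lemma 6.3 replaces each estimator by an admissible one whose risk is nowhere larger. □

In the setting of [12], where only $c$ is specified, the criterion involves a single function.

**Corollary 4.1.** *Fix $n$, and let $\Lambda:[0,\infty)\to[0,1]$ be upper semicontinuous. There are estimators with $\limsup r_p\le\Lambda(c)$ whenever $\|\theta\|^2/(p\sigma^2)\to c$ if and only if some measurable $d:(0,\infty)\to[0,1]$ satisfies*
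$$\Lambda(c)\ge1-\frac{1-\omega}{1+c}\,\gamma_d\Big(\frac1{1+c}\Big)\qquad\text{for all }c\ge0.$$
*They can then be chosen admissible and minimax.*

*Proof.* By compactness, the first property says that the upper limit is at most $\Lambda(c)$ at every type $(G,c)$. For necessity, apply b) to $F=N(0,1)$, for which $\rho_F=I(F)=1$. Conversely, $\Lambda\le1$ forces $\gamma_d\ge0$ on $(0,1]$. Since $I(F)\ge1$, the same $d$ satisfies b) for every $F$. □

**Corollary 4.2.** *For each fixed $n$ there are admissible minimax estimators $\delta_p$ with the following properties.*

i) *For every $p\ge3$, the risk of $\delta_p$ is nowhere larger than that of $\delta^1$, $\delta^+_{JS}$ or $\delta_{JS}$. For large $p$ it is everywhere strictly smaller.*

ii) *At every type, their upper limit satisfies*
$$\bar r(G,c)\le1-(1-\omega)\,\gamma_*\Big(\frac1{1+c}\Big)J(G)<\Lambda_1(c)\le\Lambda_{1/(1-\omega)}(c)<\Lambda_\infty(c).$$

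iii) *No sequence of estimators has an upper limit that is at most $\bar r$ everywhere and smaller at some type.*

*Proof.* Let $\Lambda_*$ be the first bound in ii). The inequalities to its right follow from (2.4), (2.5) and (3.5). It takes values in $[0,1]$ and is continuous by Lemma 6.4. It satisfies b), with $d_F$ the projection of $d_*$ on $[0,1]$.

Let $\mathcal S$ be the set of upper semicontinuous functions $0\le\Lambda\le\Lambda_*$ satisfying b). Consider a chain in $\mathcal S$. Its infimum is upper semicontinuous. For fixed $F$, the sets of functions $d_F$ permitted by the members of the chain are nonempty, nested and weak* compact. They therefore have a common element, and the infimum belongs to $\mathcal S$.

By Zorn's lemma, $\mathcal S$ has a minimal element $\Lambda$. Theorem 4.1 with $T=1$ gives estimators satisfying i) and ii), with $\bar r\le\Lambda$. Any upper limit that is at most $\Lambda$ belongs to $\mathcal S$ by Proposition 4.2, and hence equals $\Lambda$. This proves iii). □

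### 4.4. Limit of the risk ratio of the explicit estimator

**Theorem 4.2.** *Let $\delta_E$ be the minimax estimator (3.3), with $\mu_p$ as in (3.1). Suppose that the types of the parameters tend to $(G,c)$.*

i) *If $n$ is fixed, then $\displaystyle\lim_{p\to\infty}r_p(\delta_E)=1-(1-\omega)\frac n{n+2}J(G)$.*

ii) *If $n,p\to\infty$ at any rates, then $\lim r_p(\delta_E)=1-(1-\omega)J(G)$.*

*Both limits are strictly smaller than those in (1.1), unless $G=N(0,c)$, when they agree. In case* i), *no sequence of estimators has $\bar r(G,c)\le1-(1-\omega)\gamma J(G)$ at all types with a constant $\gamma>n/(n+2)$. In case* ii), *no sequence has a smaller upper limit at any type.*

*Proof.* Let $(F_p,\rho_p)\to(F,\rho)$ be the types, and note that $\int x^2dF_p=1$. By Lemma 6.1 c), $E(1/W)\to\rho$. In view of (3.1) and (3.4), both limits follow from
$$E\frac{1+K(U)}W\to J(G),\tag{4.7}$$
a statement that does not involve $n$.

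Define $b^\circ$ and $\Sigma^\circ$ like $b$ and $\Sigma$, with integrals against $F_p$ in place of averages. Put $\epsilon_p=\|b(U)-b^\circ\|+\|\Sigma(U)-\Sigma^\circ\|$. We claim that
$$E\epsilon_p^2\le C/p.\tag{4.8}$$
Let $U^\circ=\sqrt{\rho_p}X$. The averages of $\varphi'(x)$, $x\varphi(x)$ and $\varphi(x)\otimes\varphi(x)$ over the independent variables $U_i^\circ$ are unbiased for their integrals against $F_p$. Their variances are at most $1/p$, in the Hilbert-Schmidt norm for the last one. Replacing $U^\circ$ by $U$ changes each average by at most
$$2\|U-U^\circ\|/\sqrt p=2\big|1-\sqrt{\rho_pW}\big|\le2|1-\rho_pW|.$$
Since $\operatorname{Var}(\rho_pW)\le4/p$, and $m$ and its population version have norm at most 1, (4.8) follows.

For $\beta_0\in\mathcal E$, put $\psi=\langle\beta_0,\varphi\rangle$, $a=\int x\psi\,dF_p$ and $h=\psi+(1-a)\iota$. Direct calculation gives
$$1+2\langle\beta_0,b^\circ\rangle-\langle\beta_0,\Sigma^\circ\beta_0\rangle=\int(2\psi'-\psi^2)\,dF_p+(1-a)^2=\int(2h'-h^2)\,dF_p\le I(F_p).\tag{4.9}$$
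Taking $\beta_0=\beta$ yields $1+K\le I(F_p)+4(\mu+\mu^2)\epsilon_p$. By (3.1), (4.8) and Lemmas 6.1 c) and 6.4, the limit superior in (4.7) is at most $J(G)$.

For the reverse inequality, note that $\beta$ maximizes $2\langle\beta_0,b\rangle-\langle\beta_0,(\Sigma+\mu^{-1})\beta_0\rangle$ over $\beta_0$. For fixed $\beta_0$, (4.9) therefore gives
$$1+K\ge\int(2\psi'-\psi^2)\,dF_p-C\epsilon_p-\|\beta_0\|^2/\mu.$$
So the limit inferior in (4.7) is at least $\rho\int(2\psi'-\psi^2)\,dF$. The available functions $\psi$ include all real Schwartz functions with compactly supported Fourier transform. These approximate any element of $C_c^\infty$ uniformly, together with its derivative. As $C_c^\infty$ is dense in $L^2(F)$, the supremum of the integral is $I(F)$. This proves (4.7).

The comparison with (1.1) is (2.4), and optimality in case ii) is Proposition 4.2 ii).

Finally, suppose that a constant $\gamma$ is attained in case i). Proposition 4.2 i), with $F=N(0,1)$, gives $d$ with values in $[0,1]$ such that $\gamma_d\ge\gamma$ on $(0,1]$. Also $\gamma_d\ge-1$ on $(1,\infty)$. Give $1/\rho$ a gamma prior with shape $\alpha$ and rate $\lambda$. Its posterior given $\rho B$ is gamma with shape $\alpha+n/2$, so
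$$E\Big[\frac{2d}\rho-\frac{d^2}{\rho^2}\ \Big|\ \rho B\Big]\le\frac{E(\rho^{-1}\mid\rho B)^2}{E(\rho^{-2}\mid\rho B)}=\frac{n+2\alpha}{n+2\alpha+2}.$$
This bounds the prior mean of $\gamma_d$. As $\lambda\to0$, the prior probability of $\rho>1$ tends to zero. Letting then $\alpha\to0$ gives $\gamma\le n/(n+2)$. □

## 5. Numerical Illustration

For $n=2$, the variable $B$ is exponential with mean $1/2$, and (2.5) becomes
$$\gamma_T(\rho)=\frac12+\Big(\frac T\rho-\frac12\Big)e^{-2T/\rho}.$$
Table 1 evaluates the limits from this formula and Theorem 4.2. The first three limits depend only on $c$. The last is computed for $J(G)=1$. This case occurs, for example, when all coordinates of $\theta$ are equal or when only $o(p)$ of them are nonzero.

**Table 1.** Limits of the risk ratios for $n=2$.

| $\omega$ | $c$ | $\delta_{JS}$ | $\delta^+_{JS}$ | $\delta^1$ | $\delta_E$, $J(G)=1$ |
|---|---|---|---|---|---|
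| 0 | 0.25 | 0.6000 | 0.5507 | 0.5507 | 0.5000 |
| 0 | 1 | 0.7500 | 0.7363 | 0.7363 | 0.5000 |
| 0.5 | 0.25 | 0.8000 | 0.7946 | 0.7754 | 0.7500 |
| 0.5 | 1 | 0.8750 | 0.8747 | 0.8681 | 0.7500 |

When $G=N(0,c)$, the estimator $\delta_E$ has the same limit as $\delta_{JS}$, so it does not improve on $\delta_{JS}^+$ there. The estimators of Corollary 4.2 have a smaller upper limit than all four estimators at every type.

## Conclusion

For fixed residual degrees of freedom, we characterized the asymptotic bounds on the risk ratio that minimax estimators can meet under the balanced loss function. Neither the James-Stein limit nor the smaller limit of the positive-part estimator is optimal. Both are improved at every type by admissible estimators that are at least as good in every dimension $p\ge3$. These estimators are obtained by compactness, and we give no rate of convergence for them. Finding a closed form for estimators with all the properties of Corollary 4.2 is a natural next problem.

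## 6. Appendix

**Lemma 6.1.** *Let $\sigma=1$, $0<\rho\le1$ and $y_0>0$.*

a) *The density of $\rho B$ at $y$ is at most $C\rho^3y^{-4}e^{-y}$.*

b) *For all $p\ge3$, $\mathbb P(Y\ge y_0)\le C(y_0)\rho^6$ and $\mathbb P(Y\ge\rho)\ge\mathbb P(B\ge6)/2$.*

c) *$E(\rho W)=1$ and $\operatorname{Var}(\rho W)\le4/p$. For $p\ge5$, $EW^{-2}\le C$.*

*Proof.* Part a) holds because $x^4e^xf_B(x)$ is bounded.

For c), $EW=1+c$ and $\operatorname{Var}W=(2+4c)/p$. Also, $W$ is stochastically at least as large as $\chi^2_p/p$.

For b), recall that $Y=\kappa B/W$. If $\|Z\|^2\le pc/4$, then $W\ge c/4$. So for $c\ge1$, Markov's inequality gives
$$\mathbb P(Y\ge y_0)\le\mathbb P(\|Z\|^2/p>c/4)+\mathbb P(B\ge cy_0/4)\le Cc^{-6}.$$
For $c<1$ the first bound in b) is trivial. Finally, $Y\ge\rho$ whenever $B\ge6$ and $W\le2/\rho$. These events are independent, and the second has probability at least $1/2$. □

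**Lemma 6.2.** *Fix $n$ and $\rho_2>0$. For every rule $h$,*
$$\Gamma_p(h)-\Gamma(h;F,\rho)\to0$$
*uniformly over the parameters whose type $(F,\rho)$ satisfies $\rho\ge\rho_2$. In the same sense, $\Gamma_p(d_T)-\rho\gamma_T(\rho)\to0$ for $T\in\{0\}\cup[1,\infty]$.*

*Proof.* By compactness and continuity, it suffices to consider a sequence of parameters whose types tend to some $(F,\rho)$. Since $\hat F$ has second moment 1,
$$\Gamma_p(h)=E\Big[\frac{2\sqrt W}p\sum_iZ_i\,h(\hat F,Y)(U_i)-W\,Q_{\hat F}\big(h(\hat F,Y)\big)\Big].\tag{6.1}$$
The integrand is bounded in absolute value by $C(W+\|Z\|^2/p)$, which is bounded in $L^2$. It remains to identify its limit in probability.

We have $W\to1/\rho$, $Y\to\rho B$ and $\|U-\sqrt\rho X\|^2/p\to0$ in probability. Chebyshev's inequality for bounded Lipschitz functions of $\sqrt\rho X_i$ then gives $\hat F\to F$ in probability. Each $h_j\in\mathcal D$ is Lipschitz, so
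$$\frac1p\sum_iZ_ih_j(U_i)=\frac1p\sum_iZ_ih_j(\sqrt\rho X_i)+o_{\mathbb P}(1).$$
The average on the right has variance at most $Cp^{-2}\sum_i(1+\theta_i^2)\to0$. By Stein's identity, its mean tends to $\sqrt\rho\,A_F(h_j)$. Substitution in (6.1) gives (3.8).

For finite $T$, $d_T\iota$ is a rule. For $T=\infty$, use $\Gamma_p(d_\infty)=\kappa^2\frac n{n+2}E(1/W)$ and Lemma 6.1 c). □

The last two lemmas are known; for the second, see Wu and Verdú [28]. We include their short proofs.

**Lemma 6.3.** *For every estimator with finite risk there is an admissible estimator whose risk is nowhere larger.*

*Proof.* By (2.1), we may take $\omega=0$. The estimators whose risk is nowhere larger than the given one form a nonempty convex subset of $L^2(\mathbb P_{\theta=0,\sigma=1};\mathbb R^p)$. This set is closed by Fatou's lemma, since all the sampling distributions have the same null sets. It therefore has a unique element of least norm. An estimator dominating that element would belong to the set and have no larger norm, which contradicts uniqueness. □

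**Lemma 6.4.** *The function $J$ is continuous for weak convergence.*

*Proof.* Let $\phi$ be the standard normal density, and put
$$f_G(x)=\int\phi(x-t)\,dG(t),\qquad k_G(x)=\int(x-t)^2\phi(x-t)\,dG(t).$$
If $G_j\to G$ weakly, then $f_{G_j}$, $f'_{G_j}$ and $k_{G_j}$ converge pointwise to $f_G$, $f_G'$ and $k_G$. Also $(f'_G)^2/f_G\le k_G$ and $\int k_G=1$ for every $G$. The generalized dominated convergence theorem gives $J(G_j)\to J(G)$. □
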